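\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}{\noindent{\it Proof}. }{\hfill$\diamond$\medskip}

\newcommand{\m}{{\bf m}}
\newcommand{\M}{{\bf M}}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Deep Sequences Are High or Have\\ Infinite Information about the Halting Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every strongly deep sequence, in the sense of Bennett, has high Turing degree or has infinite mutual information with the halting problem $H$, in the sense of Levin. Hence, for a sequence with finite information about $H$, it is equivalent to compute a strongly deep sequence, to compute a super deep one, to compute a useful one, and to be high.

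We then determine which oracles $Y\geq_T H$ share infinite information with every strongly deep sequence. They are exactly those relative to which the halting probability $\Omega^H$ is not Martin-L\"of random. In particular, every strongly deep sequence has infinite information about the jump of $H$.
\end{abstract}

\section{Introduction}

There are two classical ways of saying that an infinite sequence is hard to come by. Bennett's concerns time. A sequence is strongly deep if, whatever computable time bound we allow, the programs that respect it contribute a vanishing share of the probability of its prefixes. Such a sequence is best explained as the result of a very long computation. Levin's concerns information. Neither computing nor tossing coins can create much information about a sequence fixed in advance, such as the halting problem. His Independence Postulate asserts that no physical process can do so either.

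Antunes, Matos, Souto and Vit\'anyi~\cite{AMSV} put the two theories side by side. They expressed depth as a randomness deficiency, examined Levin's mutual information for infinite sequences, and introduced super deep sequences to compare depth with computational usefulness. This suggests two questions. Must a deep sequence contain information about something in particular? And when are depth and usefulness the same thing?

Neither answer can be read off the definitions. Mutual information ignores running time, and strong depth puts no computable rate on the vanishing of the fast programs' share. Moreover, there are strongly deep sequences with finite information about the halting problem, and others that compute nothing useful. We show that all examples of the first kind have a single cause, and that all examples of the second kind have infinite information about the halting problem.

{\bf Results:} Write $H$ for the halting problem. A sequence $\alpha$ is {\em high} if its jump computes the jump $H'$ of $H$. Our main result (Theorem~\ref{main}) is
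\[
\alpha \text{ strongly deep and } I(\alpha:H)<\infty
\quad\Longrightarrow\quad H'\leq_T\alpha\oplus H .
\]
In particular, such an $\alpha$ is high. This holds for Levin's 1974 definition of $I$, for the deficiency of independence used in~\cite{AMSV}, and for a common lower bound of both. Infinite information does not conversely imply depth, as Chaitin's $\Omega$ shows.

Section~5 draws two consequences. First, for a sequence with finite information about $H$, computing a strongly deep, a super deep, a weakly useful or a strongly useful sequence are all equivalent to being high. Second, an oracle $Y\geq_T H$ has finite information with some strongly deep sequence if and only if $\Omega^H$ is random relative to $Y$. So the Independence Postulate, applied to the single sequence $H'$, excludes every strongly deep sequence, and $H'$ cannot be replaced by $H$.

The idea of the proof is that a deep $\alpha$ could measure long times by waiting for the probability of its own prefixes to appear. The difficulty is that it does not know how much probability to wait for. In Section~3 we show that, when the information is finite, a suitable estimate is supplied by each member of an effectively closed family of weak oracles. In Section~4 we show that a deep $\alpha$ joined with any one of them is high, and then remove the oracle.

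{\bf Previous work:} Bennett~\cite{Ben88} introduced strong depth and proved that $H$ is strongly deep, while random sequences are not. Juedes, Lathrop and Lutz~\cite{JLL94} proved that weakly useful sequences are strongly deep, and deduced that every high degree contains a strongly deep sequence. Moser and Stephan~\cite{MS17} proved that depth $\varepsilon n$, with $\varepsilon>0$ independent of the time bound, characterizes the high degrees. Strong depth does not: Downey, McInerney and Ng~\cite{DMN17} built a superlow computably enumerable (c.e.) example.

Levin~\cite{Lev13} proved that the completions of Peano arithmetic have infinite information about $H$. Bienvenu and Porter~\cite{BP16} extended this to the members of deep $\Pi^0_1$ classes, high or not, and later showed that these form a proper subclass of the strongly deep sequences~\cite{BP24}. For arbitrary strongly deep sequences, the closest results we know are that they are not $K$-trivial~\cite{MS17} and that a random oracle computes one with probability zero~\cite{BP24}. Both follow from ours.

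\section{Preliminaries}

Our general references are \cite{DH10,Nie09}. The prefix of length $n$ of $\alpha$ is $\alpha_n$, and its $i$th bit is $\alpha^i$. The empty string is $\epsilon$, the prefix relation is $\sqsubseteq$, and $\Gamma_x$ is the cylinder of $x$. Random means Martin-L\"of random, for the uniform measure $\lambda$ unless another is named.

Let $U$ be a standard universal prefix machine and $K$ its complexity. Put $\m(x)=\sum_{U(p)=x}2^{-|p|}$, which is within a constant factor of $2^{-K(x)}$. Let $Q^t(x)$ be the same sum over the programs that halt within $t(|x|)$ steps, and $K^t(x)$ the length of the shortest of them. The halting probability is $\Omega\equiv_T H$. Its relativization $\Omega^H$ is random relative to $H$, and $\Omega^H\oplus H\equiv_T H'$.

Fix a computable enumeration $p_1,p_2,\ldots$ of the halting programs, without repetitions, such that $|U(p_s)|<s$. (The infinitely many programs for $\epsilon$ can be used to delay the others.) Put $\delta_0=1$, $\sigma_0=0$ and
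\[
\delta_s=2^{-|p_s|},\qquad \sigma_s=\delta_1+\cdots+\delta_s,\qquad
\m_s(x)=\sum_{j\leq s,\ U(p_j)=x}\delta_j .
\]
Thus $\sigma_s$ increases to $\Omega$ and $\m_s$ increases to $\m$.

\begin{definition}[\cite{Ben88,AMSV,JLL94}]
\rm
A sequence $\alpha$ is
\begin{itemize}
\item {\em strongly deep} if $Q^t(\alpha_n)/\m(\alpha_n)\to0$ for every computable $t$;
\item {\em super deep} if $\liminf_n (K^t(\alpha_n)-K(\alpha_n))/n>0$ for every computable $t$;
\item {\em strongly useful} if all decidable sequences reduce to $\alpha$ within one computable time bound;
\item {\em weakly useful} if, for some computable time bound, the sequences that reduce to $\alpha$ within it do not have measure $0$ in the decidable sequences.
\end{itemize}
\end{definition}

Strongly useful sequences are weakly useful. Weakly useful sequences and super deep sequences are strongly deep~\cite{JLL94}. Since the running times of $p_1,\ldots,p_{f(n)}$ can be computed, a strongly deep $\alpha$ satisfies
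\begin{equation}\label{deep}
\m_{f(n)}(\alpha_n)/\m(\alpha_n)\to0\quad\text{for every computable } f.
\end{equation}

\begin{definition}[Levin \cite{Lev74,Lev12}]
\rm
With $I(x:y)=K(x)+K(y)-K(x,y)$ for strings, put
\[
I(\alpha:\beta)=\log\sum_{x,y}2^{I(x:y)-K^\alpha(x)-K^\beta(y)},\qquad
i(\alpha:\beta)=\sup_z\bigl(K(z)-K^\alpha(z)-K^\beta(z)\bigr).
\]
\end{definition}

Both quantities stay finite when an argument is replaced by a sequence that it computes. The terms with $x=y$ show that $i\leq I+O(1)$. Following~\cite{Lev84}, the paper~\cite{AMSV} starts instead from the deficiency of independence for the universal continuous semimeasure $\M$. Levin's lower bound $i$ applies to it as well (compare~\cite{Lev12}); we include the argument for this form of the definition.

\begin{lemma}
$\displaystyle i(\alpha:\beta)\leq\sup_n\log\frac{\M(\alpha_n,\beta_n)}{\M(\alpha_n)\M(\beta_n)}+O(1)$.
\end{lemma}

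\begin{proof}
Let $\M$ be induced by a monotone machine $\Phi$ on a random input $r$. Define
\[
M_z(x)=\int_{x\sqsubseteq\Phi(r)}2^{-K^{\Phi(r)}(z)}\,dr,
\]
where a finite oracle may only be read within its length. The function $z\mapsto M_z(\epsilon)$ is lower semicomputable and summable, so $M_z(\epsilon)\leq c2^{-K(z)}$ for some integer $c$. For each halting $p$, let $S_p$ be $2^{|p|}M_{U(p)}/c$, enumerated only as long as its value at $\epsilon$ is at most $1$. Nothing is cut off if $p$ is a shortest program. Now $\sum_p2^{-|p|}S_p(x)S_p(y)$ is a lower semicomputable semimeasure on pairs. Hence, up to a constant factor, for every $z$,
\[
\M(\alpha_n,\beta_n)\geq 2^{K(z)}M_z(\alpha_n)M_z(\beta_n)
\geq 2^{K(z)-K^{\alpha_n}(z)-K^{\beta_n}(z)}\,\M(\alpha_n)\M(\beta_n).
\]
Let $n$ tend to infinity.
\end{proof}

So finiteness of $i$ is the weakest of the three assumptions, and it is the one we use. We also need the following standard facts. Here $E$ is any oracle, and $\eta,\eta'$ are $E$-computable probability measures.

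\begin{enumerate}
\item[(F1)] A sequence $\gamma$ is $\eta$-random relative to $E$ iff it has only finitely many prefixes in each $E$-c.e.\ set $W$ with $\sum_{x\in W}\eta(x)<\infty$. In that case $S(\gamma_n)=O(\eta(\gamma_n))$ for every $E$-lower semicomputable semimeasure $S$. Also, every nonnegative $E$-lower semicomputable function with finite $\eta$-integral is finite at $\gamma$, and in particular $\sum_n\m(\gamma_n)/\eta(\gamma_n)<\infty$. For $\eta=\lambda$, randomness is equivalent to $K^E(\gamma_n)\geq n-O(1)$.
\item[(F2)] (Van Lambalgen's theorem; see \cite{BST17}.) If $\gamma$ is $\eta$-random relative to $E$ and $\gamma'$ is $\eta'$-random relative to $E\oplus\gamma$, then $\gamma$ is $\eta$-random relative to $E\oplus\gamma'$.
\item[(F3)] An oracle $X$ is {\em low for $\Omega$} if $\Omega$ is random relative to $X$. In that case $X'\equiv_T X\oplus H$ \cite{NST05}.
\item[(F4)] (Cone avoidance \cite{JS72}.) If $Z\not\leq_T E$, then every nonempty $\Pi^0_1(E)$ class has a member $P$ with $Z\not\leq_T E\oplus P$.
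\item[(F5)] A $\{0,1\}$-valued function that is diagonally noncomputable relative to $A$ computes a member of every nonempty $\Pi^0_1(A)$ class, uniformly in an index of the class.
\end{enumerate}

The last tool is the randomness preservation basis theorem \cite{DHMN05,RS15}. We recall its proof because we need the subclass it produces.

\begin{lemma}\label{basis}
Let $\gamma$ be $\eta$-random relative to $E$, where $\eta$ is $E$-computable. Every nonempty $\Pi^0_1(E)$ class $\mathcal C$ has a nonempty $\Pi^0_1(E\oplus\gamma)$ subclass such that $\gamma$ is $\eta$-random relative to $E\oplus P$ for each of its members $P$.
\end{lemma}

\begin{proof}
Let $(V^P_c)_c$ be a universal $\eta$-test relative to $E\oplus P$, uniform in $P$. By compactness the sets $\bigcap_{P\in\mathcal C}V_c^P$ form an $\eta$-test relative to $E$. So $\gamma$ is outside one of them, and for this $c$ we take $\{P\in\mathcal C:\gamma\notin V^P_c\}$.
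\end{proof}

\section{Finite information as randomness}

Define the {\em cost} of a string and of a set of strings by
\[
\rho(x)=\frac{\m(x)}{\delta_{|x|}},\qquad \rho(W)=\sum_{x\in W}\rho(x).
\]

\begin{lemma}\label{info}
Let $Y\geq_T H$ and $i(\alpha:Y)<\infty$.

(i) $\alpha$ is low for $\Omega$.

(ii) If the sets $W_j$ are uniformly $Y$-c.e.\ and $\rho(W_j)=O(2^{-j})$, then only finitely many of them contain a prefix of $\alpha$.
\end{lemma}

\begin{proof}
(i) By (F1), $\sum_n2^n\m(\Omega_n)<\infty$. Since $Y$ computes $\Omega$, this gives $K^Y(\Omega_n)\leq K(\Omega_n)-n+O(1)$. Hence
\[
K^\alpha(\Omega_n)\geq K(\Omega_n)-K^Y(\Omega_n)-O(1)\geq n-O(1).
\]

(ii) The function $x\mapsto\sum_{j:\,x\in W_j}2^{j/2}\rho(x)$ is summable and $Y$-lower semicomputable. So $\alpha_n\in W_j$ implies $K^Y(\alpha_n)\leq K(\alpha_n)+\log\delta_n-j/2+O(1)$. Also $K^\alpha(\alpha_n)\leq-\log\delta_n+O(1)$. Adding these gives $i(\alpha:Y)\geq j/2-O(1)$.
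\end{proof}

Part (ii) resembles randomness, but $\rho$ is not additive. We now replace it by a measure.

\subsection{A measure computed by the halting problem}

We use a forecasting rule obtained by Blackwell's approachability argument~\cite{Bla56}. In round $k$ the rule announces rationals $\pi_k^0,\pi_k^1$ with sum $1$. It then receives $a_k^0,a_k^1\geq0$ with $a_k^0+a_k^1\leq1$.

\begin{lemma}\label{forecast}
For rational $0<\theta<1/2$ there is a rule, computable uniformly in $\theta$, with $\pi_k^b\geq\theta$ and
\[
(1-2\theta)\sum_{k\leq N}\frac{a_k^b}{\pi_k^b}\;\leq\;\sum_{k\leq N}(a_k^0+a_k^1)+\frac{\sqrt{2N}}{\theta}
\qquad(b=0,1).
\]
Here the numbers received before round $N$ are rational, and those of round $N$ may be real.
\end{lemma}

\begin{proof}
Put $e_k^b=(1-2\theta)a_k^b/\pi_k^b-a_k^0-a_k^1$ and $S_k^b=\max(0,e_1^b+\cdots+e_k^b)$. Announce
\[
\pi_k^b=\theta+(1-2\theta)\frac{S_{k-1}^b}{S_{k-1}^0+S_{k-1}^1},
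\]
or $1/2$ if the denominator is $0$. Then $(1-2\theta)S^b_{k-1}/\pi_k^b\leq S_{k-1}^0+S_{k-1}^1$, and so $\sum_bS_{k-1}^be_k^b\leq0$. We have $(S_k^b)^2\leq(S_{k-1}^b+e_k^b)^2$ and $|e_k^b|\leq1/\theta$. Therefore $\sum_b(S_k^b)^2$ grows by at most $2/\theta^2$ per round, and $S_N^b\leq\sqrt{2N}/\theta$.
\end{proof}

\begin{lemma}\label{nu}
There is an $H$-computable probability measure $\nu$, with positive rational values on cylinders, that has the following property. If $\alpha$ is low for $\Omega$, then there are an integer $C$ and an $H$-decidable set $G$ containing infinitely many prefixes of $\alpha$ such that, for each $x\in G$, we can find with oracle $H$ an $n\geq|x|$ with
\begin{equation}\label{cover}
\rho(\{y:x\sqsubseteq y,\ |y|=n\})\leq 2C\nu(x).
\end{equation}
\end{lemma}

\begin{proof}
Label each real $r\in[\sigma_{s-1},\sigma_s)$ with the string $u(r)=U(p_s)$. Identify a string $\omega$ with its dyadic interval, and put
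\[
D(\omega,x)=2^{|\omega|}\,\lambda\{r\in\omega:\ r<\Omega,\ x\sqsubseteq u(r)\}.
\]
This function is lower semicomputable, and $D(\omega,x0)+D(\omega,x1)\leq D(\omega,x)\leq1$. Call $\omega$ {\em reached} if its left endpoint is below $\Omega$. This is a c.e.\ property. Once $\omega$ is seen to be reached, $D(\omega',x)$ is an exactly computable rational for every interval $\omega'$ to its left.

Let $\theta_i=2^{-i-2}$. Choose a computable sequence $0=\ell_0<\ell_1<\cdots$ such that, with $N_i=2^{\ell_{i+1}-\ell_i}$,
\begin{equation}\label{ell}
\sqrt{2/N_i}\leq2^{-i-1}\theta_0\cdots\theta_i
\qquad\text{and}\qquad 2^{-\ell_{i+1}}\leq\delta_{i+2}.
\end{equation}

For each reached $\omega$ of length $\ell_i$ we define a distribution $\nu_\omega$ on the strings of length $i$, starting with $\nu_\epsilon(\epsilon)=1$. Let $\omega(1),\ldots,\omega(N)$, where $N\leq N_i$, be the reached extensions of $\omega$ of length $\ell_{i+1}$, from left to right. For each $x$ of length $i$, run the rule of Lemma~\ref{forecast} with parameter $\theta_i$ on the numbers $a_k^b=D(\omega(k),xb)$, and set
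\[
\nu_{\omega(k)}(xb)=\nu_\omega(x)\,\pi_k^b .
\]
The forecast $\pi_k^b$ depends only on intervals to the left of $\omega(k)$. So $\nu_\omega(x)$ is a partial computable function, defined for all reached $\omega$ of the appropriate length. Moreover $\nu_\omega(x)\geq\theta_0\cdots\theta_{i-1}$. Every prefix of $\Omega$ is reached, and we define
\[
\nu(x)=\nu_{\omega}(x)\quad\text{with }\omega=\Omega_{\ell_{|x|}}.
\]
This is an $H$-computable probability measure.

Now let $\alpha$ be low for $\Omega$. For $|\omega|=\ell_i$ put $T(\omega)=D(\omega,\alpha_i)/\nu_\omega(\alpha_i)$ if $\omega$ is reached, and $T(\omega)=0$ otherwise. Then $T$ is $\alpha$-lower semicomputable. Apply Lemma~\ref{forecast} with $x=\alpha_i$ and $b=\alpha^{i+1}$, and divide by $N_i\nu_\omega(x)$. Since $\sum_k(a_k^0+a_k^1)\leq N_iD(\omega,x)$, we obtain from (\ref{ell}) that
\[
\frac{1-2\theta_i}{N_i}\sum_{k\leq N}T(\omega(k))\leq T(\omega)+2^{-i-1}.
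\]
Hence $2^{-i}+T(\omega)\prod_{j<i}(1-2\theta_j)$ is an $\alpha$-lower semicomputable supermartingale on the lengths $\ell_i$. It is bounded along $\Omega$, because $\Omega$ is random relative to $\alpha$. The infinite product is positive, so there is an integer $C$ with
\[
D(\Omega_{\ell_i},\alpha_i)\leq C\nu(\alpha_i)\quad\text{for all } i.
\]

Let $G$ consist of the strings $x$ of length $i\geq1$ such that $\Omega^{\ell_i+1}=1$ and $D(\Omega_{\ell_i},x)\leq C\nu(x)$. This set is $H$-decidable. Since $\Omega$ is random, $\Omega^{\ell_i+1}=1$ for infinitely many $i$. So $G$ contains infinitely many prefixes of $\alpha$.

Let $x\in G$ have length $i$, and let $r$ be the left endpoint of $\Omega_{\ell_i}$. Then $2^{-\ell_i-1}\leq\Omega-r\leq2^{-\ell_i}\leq\delta_{i+1}$. So $r\in[\sigma_{s-1},\sigma_s)$ for some $s>i$. Labels of length at least $s$ occur only in $[\sigma_s,\Omega)$, which lies inside the interval $\Omega_{\ell_i}$. Therefore
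\[
\sum_{n\geq s}\ \sum_{x\sqsubseteq y,\ |y|=n}\m(y)
\;\leq\;2^{-\ell_i}D(\Omega_{\ell_i},x)
\;\leq\;2C\nu(x)(\Omega-r)\;\leq\;2C\nu(x)\sum_{n\geq s}\delta_n .
\]
Some $n\geq s$ must then satisfy (\ref{cover}). Since (\ref{cover}) bounds a lower semicomputable real by a rational, $H$ can decide it and so find such an $n$.
\end{proof}

The measure $\nu$ is fixed from now on.

\begin{lemma}\label{random}
Let $Y\geq_T H$ and $i(\alpha:Y)<\infty$. Then $\alpha$ is $\nu$-random relative to $Y$, and $\nu(\alpha_n)=O(\rho(\alpha_n))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{info}(i) we may take $C$ and $G$ from Lemma~\ref{nu}. Suppose that $\alpha$ has a prefix in each of the uniformly $Y$-c.e.\ prefix-free sets $V_j$, where $\sum_{v\in V_j}\nu(v)\leq2^{-j}$. For each $v\in V_j$ enumerate its minimal extensions $x\in G$, and put the strings in (\ref{cover}) into $W_j$. Then $\rho(W_j)\leq2C2^{-j}$ and every $W_j$ contains a prefix of $\alpha$. This contradicts Lemma~\ref{info}(ii).

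For the second claim, let $W_j$ be the set of minimal strings $x$ with $\rho(x)\leq2^{-j}\nu(x)$. These sets are uniformly $H$-decidable and $\rho(W_j)\leq2^{-j}$. By Lemma~\ref{info}(ii), one of them contains no prefix of $\alpha$.
\end{proof}

\subsection{A measure computed by a weak oracle}

To detect depth we cannot use $H$ itself as an oracle, since it already outruns every computable time bound. We therefore move to oracles that are low for $\Omega$.

\begin{theorem}\label{weak}
Let $i(\alpha:H)<\infty$. There is a nonempty $\Pi^0_1(\alpha\oplus H)$ class $\mathcal D$ such that, for every $P\in\mathcal D$, the join $\alpha\oplus P$ is low for $\Omega$, and some $P$-computable probability measure $\mu$ and some rational $c>0$ satisfy
\begin{equation}\label{estimate}
\m(\alpha_n)>c\,\delta_n\,\mu(\alpha_n)>0\quad\text{for all } n,
\qquad\qquad \sum_n\frac{\m(\alpha_n)}{\mu(\alpha_n)}<\infty .
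\end{equation}
\end{theorem}

The measure $\mu$ will be a nearly maximal flow in a tree, as in Reimann's effective Frostman lemma~\cite{Rei08}. What has to be shown here is that, although $P$ is chosen before the flows, $\alpha$ is random for one of the countably many flows that $P$ computes.
\medskip

\begin{proof}
Consider the functions $k$ from strings to natural numbers with $k\leq K$ and $\sum_x2^{-k(x)}\leq1$. They are computably bounded and include $K$, so their codes $A$ form a nonempty $\Pi^0_1$ class. So do the pairs $P=A\oplus B$ in which $A$ is such a code and $B$ is $\{0,1\}$-valued and diagonally noncomputable relative to $A$.

Apply Lemma~\ref{basis} to this class of pairs with $E=\emptyset$, $\gamma=\Omega$ and $\eta=\lambda$. Apply it again to the resulting $\Pi^0_1(H)$ class with $E=H$, $\gamma=\alpha$ and $\eta=\nu$, as Lemma~\ref{random} permits. Let $\mathcal D$ be the class obtained, and fix $P=A\oplus B$ in $\mathcal D$. Then $P$ is low for $\Omega$, and $\alpha$ is $\nu$-random relative to $P\oplus H$.

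Put $q(x)=2^{-k(x)}/\delta_{|x|}$, where $k$ is coded by $A$. Since $\rho=O(q)$, Lemma~\ref{random} gives an integer $C$ with
\begin{equation}\label{nuq}
\nu(\alpha_n)\leq Cq(\alpha_n)\quad\text{for all } n.
\end{equation}

{\em Step 1: $L=\liminf_n\sum_{|x|=n}q(x)$ is finite.}
This is a form of Miller's theorem that oracles low for $\Omega$ are weakly low for $K$ \cite{Mil09}. Let $a_n=\sum_{|x|=n}2^{-k(x)}$ and suppose that $a_n/\delta_n\to\infty$. Given $j$, put $y_0=0$ and, for $n\geq1$,
\[
z_n=\max(y_{n-1},\sigma_{n-1}),\qquad y_n=z_n+2^{-j}a_n .
\]
The intervals $(z_n,y_n)$ are $P$-computable and have total length at most $2^{-j}$. If $a_n\geq2^{j+1}\delta_n$ for all $n\geq N$, then $y_n\geq\sigma_{N-1}+2(\sigma_n-\sigma_{N-1})$ for these $n$, and this eventually exceeds $\Omega$. For the first $n$ with $y_n>\Omega$, the irrational number $\Omega$ lies in $(z_n,y_n)$. As $j$ was arbitrary, $\Omega$ is not random relative to $P$, a contradiction.
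\medskip

{\em Step 2: capacities.}
Let $\capa(x)$ be the infimum of $\sum_{y\in F}q(y)$ over the finite sets $F$ of extensions of $x$ whose cylinders cover $\Gamma_x$. This function is upper semicomputable in $P$, so by (F3) it is computable in $P\oplus H$. It is positive, because $F$ must contain some $x0^j$, and $K(x0^j)\leq-\log\delta_{|x|+j}+O(1)$ with a constant depending only on $x$.

Clearly $\capa(x)\leq q(x)$, and the {\em excess}
\[
e(x)=\capa(x0)+\capa(x1)-\capa(x)
\]
is nonnegative. Since $\sum_{|x|<n}e(x)=\sum_{|x|=n}\capa(x)-\capa(\epsilon)$, Step 1 yields
\begin{equation}\label{excess}
\sum_xe(x)\leq L .
\end{equation}
We also have the following property.
\begin{quote}
$(*)$ If $W$ is c.e.\ in $P\oplus H$ and $\sum_{x\in W}\capa(x)<\infty$, then $W$ contains only finitely many prefixes of $\alpha$.
\end{quote}
Indeed, for each $x\in W$ find a cover $F$ with $\sum_{y\in F}q(y)<\capa(x)+4^{-|x|}$, and keep those $y\in F$ with $\nu(y)\leq Cq(y)$. The values of $\nu$ on the strings kept have a finite sum. By (\ref{nuq}), each prefix of $\alpha$ in $W$ extends to a prefix of $\alpha$ that is kept. Now apply (F1).
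\medskip

{\em Step 3: flows.}
For each $x$, use $P\oplus H$ to find a rational $v_x\geq0$ with $\capa(x)-4^{-|x|}\leq v_x\leq\capa(x)$. There is a measure on $\Gamma_x$ of total mass $v_x$ that is bounded by $q$ on all extensions of $x$. To get one, divide the mass of each $y$ between $y0$ and $y1$ in proportion to their capacities. Because $e\geq0$, the mass of $y$ never exceeds $\capa(y)$.

Coded by their conditional probabilities, the measures with these properties form a $\Pi^0_1(A)$ class. By (F5), $P$ computes one of them, $\mu_x$, uniformly in $x$ and $v_x$. Thus each $\mu_x$ is $P$-computable, and the whole family is computable in $P\oplus H$. By additivity, $\mu_x(y)\leq\capa(y)$ for all $y\sqsupseteq x$.
\medskip

{\em Step 4: $\alpha$ eventually stays with one flow.}
For each proper extension $y$ of $x$, use $P\oplus H$ to verify one of the inequalities
\[
\mu_x(y)<\capa(y)/2,\qquad \mu_x(y)>\capa(y)/3 .
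\]
At least one of them holds. The {\em successors} of $x$ are the minimal $y$ for which the first is the one verified. Let $W$ be the smallest set that contains $\epsilon$ and is closed under successors. It is c.e.\ in $P\oplus H$.

For $x\in W$, let $T_x$ be the set of strings $y\sqsupseteq x$ that have no successor of $x$ as a prefix. These sets are pairwise disjoint, since $y\in T_x$ means that $x$ is the longest prefix of $y$ in $W$. The function $d(y)=\capa(y)-\mu_x(y)$ is nonnegative on the extensions of $x$ and satisfies
\[
d(x)\leq4^{-|x|},\qquad d(y0)+d(y1)=d(y)+e(y).
\]
Sum this identity over the members of $T_x$ up to a given length, and let the length grow. Since $d(y)>\capa(y)/2$ at a successor, we get
\[
\frac12\sum_{y\text{ successor of }x}\capa(y)\;\leq\;4^{-|x|}+\sum_{y\in T_x}e(y).
\]
Summing over $x\in W$ and using (\ref{excess}) gives $\sum_{y\in W\setminus\{\epsilon\}}\capa(y)\leq2(2+L)$. By $(*)$, $\alpha$ has a longest prefix $x$ in $W$. For this $x$,
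\begin{equation}\label{stay}
\mu_x(\alpha_n)>\capa(\alpha_n)/3\quad\text{for all } n>|x| .
\end{equation}
In particular $v_x>0$. Let $\mu=\mu_x/v_x$, a $P$-computable probability measure concentrated on $\Gamma_x$.
\medskip

{\em Step 5: conclusion.}
Let $V$ be c.e.\ in $P\oplus H$ with $\sum_{y\in V}\mu(y)<\infty$. Property $(*)$ applies to the set of those $y\in V$ with $y\sqsupseteq x$ and $\mu_x(y)>\capa(y)/3$. Together with (\ref{stay}), this shows that $V$ contains only finitely many prefixes of $\alpha$. So $\alpha$ is $\mu$-random relative to $P\oplus H\equiv_TP\oplus\Omega$. Since $\Omega$ is random relative to $P$, (F2) shows that $\alpha\oplus P$ is low for $\Omega$.

The sum in (\ref{estimate}) is finite by (F1). Finally, $\alpha$ is $\nu$-random relative to $P\oplus H$, so $\mu(\alpha_n)=O(\nu(\alpha_n))$. By Lemma~\ref{random} this is $O(\m(\alpha_n)/\delta_n)$.
\end{proof}

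\section{Depth and information}

Given the estimate (\ref{estimate}), a deep sequence can wait until a fixed share of $\delta_n\mu(\alpha_n)$ has appeared. The waiting time need not dominate the computable functions. However, whenever it is short, much more probability must arrive later, and the total is limited. The next lemma turns this into highness. It forces $\Omega$ to grow in the manner of Ku\v{c}era and Slaman~\cite{KS01}, and it limits wasted measure as in the decanter method \cite{Nie09}.

\begin{lemma}\label{high}
Let $X$ be low for $\Omega$. Let $h_s(n)\geq0$, for $n\geq1$, be uniformly $X$-computable reals, nondecreasing in $s$ with limit $h(n)$. Suppose that

(i) $h(n)>c\,\delta_n$ for all $n$, where $c>0$ is rational;

(ii) $B=\sum_nh(n)$ is finite;

(iii) $h_{f(n)}(n)/h(n)\to0$ for every computable $f$.

\noindent Then $X$ is high.
\end{lemma}

\begin{proof}
By (i), $X$ computes a function $T$ with $h_{T(n)}(n)>c\,\delta_n$. Let $\varphi_e$ be the $e$th partial computable function. For a given $e$, call $n$ {\em fast} if one of $\varphi_e(0),\ldots,\varphi_e(n)$ has not halted after $T(n)$ steps. This is $X$-decidable.

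If $\varphi_e$ is not total, then almost all $n$ are fast. If it is total, let $f(n)$ be the largest of these running times. A fast $n$ then has $h_{f(n)}(n)>c\,\delta_n$, so (iii) gives
\begin{equation}\label{pay}
h(n)>2^e\delta_n\quad\text{for all but finitely many fast } n.
\end{equation}

We describe a process, computable in $X$ uniformly in $e$. It cuts the positive integers into consecutive blocks and enumerates an open set $V_e$ of reals. To {\em request a block of size $r$}, where $r>0$ is rational, it takes the first unused integer $a$ and puts $(\sigma_{a-1},\sigma_{a-1}+r)$ into $V_e$. It then searches for the least $b$ with $\delta_a+\cdots+\delta_b\geq r$. The block is $\{a,\ldots,b\}$, and its size is by definition $r$. If the search never ends, then $\Omega\in V_e$.

A block is {\em fast} if all its elements are fast, and {\em slow} otherwise. A fast block is {\em paid} if $h(n)>2^e\delta_n$ for all its elements. Being paid is an $X$-c.e.\ property.

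The process works in rounds $j=1,2,\ldots$. At the start of round $j$ it runs $j$ steps of the test for being paid on each earlier fast block. It sets the goal
\[
g_j=2^{-e-j}+\text{the total size of the blocks newly found to be paid}.
\]
It then repeatedly requests blocks of size $2^{-u-1}g_j$, where $u$ is the number of slow blocks obtained so far in this round. The round ends as soon as its fast blocks have total size at least $g_j$.

The requests of round $j$ have total size at most $3g_j$, whether or not the round ends. Indeed, the slow blocks account for at most $g_j$, and the other requests for at most $3g_j/2$. By (ii), all paid blocks together have size at most $2^{-e}B$. Hence
\begin{equation}\label{goals}
\sum_jg_j\leq(1+B)2^{-e},\qquad\lambda(V_e)\leq3(1+B)2^{-e}.
\end{equation}
Since $\Omega$ is random relative to $X$, there is an $e_0$ such that $\Omega\notin V_e$ for all $e\geq e_0$. For these $e$, every request is granted.

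Let $e\geq e_0$. If $\varphi_e$ is not total, there are only finitely many slow blocks, and so every round ends. Now suppose that $\varphi_e$ is total and that every round ends. By (\ref{pay}) there is a $j_0$ such that all fast blocks of the rounds $j\geq j_0$ are paid. Each of them is counted in the goal of a later round, and those of round $j$ have total size at least $g_j$. Therefore
\[
\sum_{j>j_0}g_j\geq\sum_{j\geq j_0}g_j .
\]
This is impossible, because the sums are finite by (\ref{goals}) and $g_{j_0}>0$.

So, for $e\geq e_0$, the function $\varphi_e$ is total iff some round never ends. This is a $\Sigma^0_2(X)$ condition. Totality is also $\Pi^0_2$, so $X'$ decides it, that is, $H'\leq_TX'$.
\end{proof}

\begin{theorem}\label{main}
If $\alpha$ is strongly deep and $i(\alpha:H)<\infty$, then $H'\leq_T\alpha\oplus H$. In particular, every strongly deep sequence is high or has infinite mutual information with $H$.
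\end{theorem}

\begin{proof}
Let $\mathcal D$ be given by Theorem~\ref{weak}. Take any $P\in\mathcal D$ with its measure $\mu$, and put
\[
X=\alpha\oplus P,\qquad h_s(n)=\m_s(\alpha_n)/\mu(\alpha_n).
\]
Then $X$ is low for $\Omega$. Conditions (i) and (ii) of Lemma~\ref{high} are (\ref{estimate}), and condition (iii) is (\ref{deep}). So $X$ is high, and by (F3),
\[
H'\leq_TX'\equiv_T\alpha\oplus H\oplus P .
\]
This holds for every member $P$ of the nonempty $\Pi^0_1(\alpha\oplus H)$ class $\mathcal D$. By (F4), $H'\leq_T\alpha\oplus H$. Finally, $\alpha\oplus H\leq_T\alpha'$.
\end{proof}

\section{Depth, usefulness and the Independence Postulate}

We first show that, under finite information about $H$, depth and usefulness require the same computational power.

\begin{theorem}\label{equiv}
For every sequence $\alpha$ with $i(\alpha:H)<\infty$, these conditions are equivalent:
\begin{enumerate}
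\item $\alpha$ computes a strongly deep sequence;
\item $\alpha$ computes a super deep sequence;
\item $\alpha$ computes a weakly useful sequence;
\item $\alpha$ computes a strongly useful sequence;
\item $\alpha$ is high.
\end{enumerate}
\end{theorem}

\begin{proof}
Every high degree contains a $\beta$ with $K^t(\beta_n)-K(\beta_n)\geq n/2$ for each computable $t$ and almost all $n$ \cite[Theorem 4.1 and Corollary 5]{MS17}. This gives $(5\Rightarrow2)$. Every high sequence computes a sequence whose columns include all decidable sequences~\cite{Joc72}. Such a sequence is strongly useful, which gives $(5\Rightarrow4)$. The implications $(2\Rightarrow1)$ and $(4\Rightarrow3\Rightarrow1)$ were recalled in Section~2.

For $(1\Rightarrow5)$, let $\beta\leq_T\alpha$ be strongly deep. Then $i(\beta:H)<\infty$, so $\beta$ is high by Theorem~\ref{main}, and hence so is $\alpha$.
\end{proof}

The assumption on the information is needed. The strongly deep set of~\cite{DMN17} is low and c.e., so by Arslanov's criterion it computes no diagonally noncomputable function. By \cite[Theorem 4.4]{MS17} it then computes no weakly useful sequence.

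The word ``computes'' is needed too. Place the bits of a strongly useful sequence at the square positions and fill the rest with zeros. The result $\beta$ is strongly useful and has the same degree, but $K^t(\beta_n)=O(\sqrt n)$ for a polynomial $t$. So, with super depth as defined here and in the arXiv version of~\cite{AMSV}, a useful sequence need not itself be super deep, contrary to the last theorem of that version.

Next we identify the oracles above $H$ that share infinite information with all deep sequences.

\begin{theorem}\label{oracles}
For every $Y\geq_TH$, these conditions are equivalent:
\begin{enumerate}
\item some strongly deep $\alpha$ has $i(\alpha:Y)<\infty$;
\item some super deep $\alpha$ has $I(\alpha:Y)<\infty$;
\item $\Omega^H$ is random relative to $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $(2\Rightarrow1)$ is immediate.

$(3\Rightarrow2)$. Since $Y$ computes $K$, the function $\beta\mapsto2^{I(\beta:Y)}$ is $Y$-lower semicomputable. Its $\lambda$-integral is finite by Levin's conservation inequality \cite[Theorems 6 and 7]{Ver19}. By (F1),
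\begin{equation}\label{conserve}
I(\beta:Y)<\infty\quad\text{whenever $\beta$ is random relative to } Y.
\end{equation}
So $I(\Omega^H:Y)<\infty$. The sequence $\Omega^H$ is high, so it computes a super deep $\alpha$ \cite{MS17}, and $I(\alpha:Y)<\infty$.

$(1\Rightarrow3)$. By Theorem~\ref{main} there is a Turing functional $\Psi$ with $\Psi(\alpha\oplus H)=\Omega^H$. By Lemma~\ref{random}, $\alpha$ is $\nu$-random relative to $Y$. We transfer this to $\Omega^H$ by the argument of Miller and Yu~\cite{MY08}. Let
\[
O_x=\{\beta:x\sqsubseteq\Psi(\beta\oplus H)\}.
\]
Then $x\mapsto\nu(O_x)$ is an $H$-lower semicomputable semimeasure. As $\Omega^H$ is random relative to $H$, there is an integer $c$ with $\nu(O_x)\leq c2^{-|x|}$ for all prefixes $x$ of $\Omega^H$. For every string $x$, let $O'_x$ be $O_x$ enumerated only as long as this bound is respected.

Suppose that prefix-free sets $V_j$ form a test relative to $Y$ that covers $\Omega^H$. Then the sets $\bigcup_{x\in V_j}O'_x$ are uniformly effectively open relative to $Y$, have $\nu$-measure at most $c2^{-j}$, and all contain $\alpha$. This is a contradiction.
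\end{proof}

Taking $Y=H$ shows that the high case of Theorem~\ref{main} does occur for $i$ and $I$, even for super deep sequences. Taking $Y=H'$, which computes $\Omega^H$, leaves no exceptions.

\begin{corollary}\label{jump}
Every strongly deep sequence $\alpha$ has $i(\alpha:H')=I(\alpha:H')=\infty$.
\end{corollary}

\begin{corollary}
Let $K^\beta(x)\leq K^\alpha(x)+O(1)$ for all strings $x$, as is the case when $\alpha\leq_T\beta$.

(i) If $\beta$ is random relative to $H$ and $\alpha$ is strongly deep, then $\alpha$ is high.

(ii) If $\beta$ is random relative to $H'$, then $\alpha$ is not strongly deep.
\end{corollary}

\begin{proof}
The hypothesis gives $i(\alpha:Y)\leq i(\beta:Y)+O(1)$ for every $Y$. Now use (\ref{conserve}), with Theorem~\ref{main} for (i) and Corollary~\ref{jump} for (ii).
\end{proof}

Almost every $\beta$ is random relative to $H'$, so part (ii) contains the theorem of~\cite{BP24} that almost no oracle computes a strongly deep sequence. A $K$-trivial $\alpha$ satisfies $K\leq K^\alpha+O(1)$ \cite{Nie09}, and so satisfies the hypothesis for every $\beta$. Part (ii) therefore also contains the theorem of~\cite{MS17} that no $K$-trivial sequence is strongly deep.

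\end{document}
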